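# Exact Minimax Risk from a Quantized Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximizing the likelihood over a finite codebook is known to give optimal minimax rates in Gaussian models, up to multiplicative constants. We show that with a suitable codebook it also gives the optimal constant. For every bounded star-shaped parameter set in $\mathbb R^n$, some quantized maximum likelihood estimator has risk $1+o(1)$ times the minimax risk, provided that this risk is at least the noise variance and is small compared with the total noise energy. More generally, on an arbitrary bounded set of shell dimension $D$, a single codebook nearly reproduces the entire risk function of any given estimator. The additive price is of order $D^2/n$ up to logarithms when $D\ge\sqrt n$, and this order cannot be improved. We also determine the price of keeping the codewords inside the parameter set. It is a factor of 2 in risk for symmetric models, with no loss in the recovery threshold, and 6 dB in signal-to-noise ratio in the worst case.**

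## I. Introduction

We study the estimation of $\theta\in\Theta\subset\mathbb R^n$ from $Y\sim\mathcal N(\theta,\sigma^2I_n)$ under quadratic loss. The *quantized maximum likelihood estimator* (quantized MLE) fixes a finite codebook $\mathcal C$ and returns the codeword nearest to $Y$. It uses no penalty, shrinkage or averaging. We ask how much is lost by restricting attention to such estimators.

Discretization has been used for minimax upper bounds since Le Cam [1], and Birgé [2] bounded the risk of the Gaussian MLE over a net in terms of local entropy. Gavish and Ordentlich [3] proposed the quantized MLE, analyzed shell by shell, as a general tool for high-dimensional problems. They recovered several optimal rates, and noted that the approach may miss the exact constants. For the location model, their constant is $32\log2$ rather than 1.

Local entropy determines the minimax rate for convex sets [4] and star-shaped sets [5], so nets are rate optimal there. The MLE over all of $\Theta$ need not be [6], [7]. Exact constants, on the other hand, have typically come from shrinkage rules designed for a particular set, as in Pinsker's theorem [8]. Projections onto subspaces can lose a constant factor [9].

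We prove that the quantized MLE loses nothing to first order. If $\Theta$ is star-shaped, with minimax risk $R^*=\alpha n\sigma^2\ge\sigma^2$, then some codebook has worst-case risk at most
$$R^*\left(1+C\alpha^{1/4}\log^{1/2}(e/\alpha)\right)$$
(Theorem II.6). In fixed-design regression, $\alpha\to0$ says precisely that uniformly consistent estimation is possible. This follows from Theorem II.4, which applies to arbitrary bounded sets and matches any estimator at every $\theta$ simultaneously. Thus quantized MLEs form an approximately complete class, as Bayes rules and their limits do exactly [10]. In particular, unpenalized least squares over one finite set can be adaptive. We also show that both conclusions can fail when the effective dimension is proportional to $n$.

The construction starts from the fact that a posterior mean is a penalized least squares estimator [11]. We remove the penalty by thickening each candidate into a small ball, with larger radii for less penalized candidates. The distance to a ball is an unsquared residual minus the radius, which is a criterion of the type used in the square-root Lasso [12]. A penalty of size $L$ then costs a radius of only $L/\sqrt n$. The Bayes penalty can be arbitrarily large, so we first subtract its slowly varying part. A shell count shows that what remains is of order $D\log(en/D)$.

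The definition in [3] requires $\mathcal C\subset\Theta$, whereas our codewords lie near the convex hull of $\Theta$. This relaxation is necessary for exact optimality, even for convex sets (Section III-A). Section II-B gives sharp results under the original restriction. Our main codebook comes from a fixed point theorem, and we make no claim of computational efficiency.

## II. Problem Formulation and General Bounds

Throughout, $\Theta\subset\mathbb R^n$ is bounded, $Z\sim\mathcal N(0,I_n)$, $|\cdot|$ is the Euclidean norm, and $\mathcal B(x,\delta)$ is a closed ball. Logarithms are natural, and $C$ denotes universal constants that may change between lines. Define
$$R_\sigma(\hat\theta,\theta)\triangleq\mathbb E|\hat\theta(\theta+\sigma Z)-\theta|^2,\qquad R^*_\sigma\triangleq\inf_{\hat\theta}\sup_{\theta\in\Theta}R_\sigma(\hat\theta,\theta).$$

**Definition II.1** (quantized MLE)**.** *For a finite $\mathcal C\subset\mathbb R^n$, let $\hat\theta_{\mathcal C}(y)=\operatorname{argmin}_{c\in\mathcal C}|y-c|$.*

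We measure the size of $\Theta$ by a shell count of the kind used in [3].

**Definition II.2** (shell dimension)**.** *Let $D\ge1$ and $\tau=\sigma\sqrt D$. The set $\Theta$ has shell dimension at most $D$ if there is a finite $\mathcal V\subset\Theta$ such that every $\theta\in\Theta$ is within $\tau$ of $\mathcal V$ and satisfies*
$$|\mathcal V\cap\mathcal B(\theta,\delta)|\le(2\delta/\tau)^D\qquad\forall\delta\ge\tau.$$

The following standard lemma turns Bayesian bounds into pointwise bounds. The argument is Nash's [13].

**Lemma II.3.** *Let $\Theta_0$ be finite, and let $h(\pi,\theta)$ be continuous in the prior $\pi$ on $\Theta_0$. If $\sum_\theta\pi(\theta)h(\pi,\theta)\le0$ for every $\pi$, then some $\pi$ satisfies $h(\pi,\theta)\le0$ for all $\theta\in\Theta_0$.*

*Proof.* By Brouwer's theorem, the map $\pi\mapsto(\pi+h_+)/(1+\sum h_+)$ has a fixed point. There $h_+=\pi\sum h_+$, and hence $\sum h_+^2=(\sum h_+)\sum\pi h\le0$. □

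We can now state the main result. The diameter of $\Theta$ does not enter the bound.

**Theorem II.4.** *Let $\Theta$ have shell dimension at most $D\le n$, and put*
$$\beta\triangleq\frac{D\log(en/D)}{\sqrt n}.$$
*For every estimator $\tilde\theta$ and every $\varepsilon\in(0,1]$, there is a finite codebook $\mathcal C$, within distance $C\sigma\beta$ of the convex hull of $\Theta$, such that for all $\theta\in\Theta$*
$$R_\sigma(\hat\theta_{\mathcal C},\theta)\le(1+\varepsilon)^2R_{(1+\varepsilon)\sigma}(\tilde\theta,\theta)+C\sigma^2\left(\frac\beta\varepsilon+\frac{\beta^2}{\varepsilon^3}\right).\tag{1}$$

*Proof.* Rescale so that $(1+\varepsilon)\sigma=1$. Then $\sigma\in[1/2,1)$ and $1-\sigma\ge\varepsilon/2$. We couple the two observations as $X=\theta+Z$ and $Y=\theta+\sigma Z$. Set
$$B=D\log\frac{en}D,\qquad\kappa=\frac D{\sqrt n},\qquad L=C_1B,\qquad\rho=\frac{2L}{\sqrt n},$$
where $C_1\ge1$ is a universal constant fixed in Step 3. Note that $B\ge\max(D,\log(en))$, that $\tau^2,\kappa^2,\kappa\tau\le D$, and that $\kappa\le\rho$.

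Projecting $\tilde\theta$ onto the closed convex hull of $\Theta$ can only reduce its risk, so we assume that it takes values there. The risk functions of all estimators with values within $\rho$ of this hull are uniformly equicontinuous on $\Theta$. We may therefore fix a finite $\Theta_0\subset\Theta$ so fine that each of them changes by at most $1/n$ when $\theta$ moves to its nearest point in $\Theta_0$. Since $1/n\le\beta$, it suffices to prove (1) on $\Theta_0$.

*Step 1: shell estimates.* Let $\mu=\kappa\tau$, so that $1\le D/\mu\le2\sqrt{n/D}$. Summing over shells of width $\tau$ gives, for every $\theta\in\Theta$,
$$\sum_{v\in\mathcal V}e^{-\kappa|v-\theta|}\le\sum_{j\ge1}(2j)^De^{-\mu(j-1)}\le e^\mu\left(\frac{4D}\mu\right)^D\frac2\mu\le e^{CB}.\tag{2}$$
Write $\Lambda(u)=\exp(\langle Z,u-\theta\rangle-|u-\theta|^2/2)$ for the likelihood ratio of $u$ to $\theta$ given $X$. Let $\hat v=\hat\theta_{\mathcal V}(X)$, and let $v_0\in\mathcal V$ be within $\tau$ of $\theta$. If $|v-\theta|=t$, then
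$$\Pr(\hat v=v)\le\mathbb E\sqrt{\Lambda(v)/\Lambda(v_0)}\le e^{(t+\tau)^2/8-t^2/4+\tau^2/4}\le e^{D-t^2/16}.$$
Since $t^2/32\ge\kappa t-8\kappa^2$, (2) yields
$$\mathbb Ee^{|\hat v-\theta|^2/32}\le e^{CB}.\tag{3}$$

*Step 2: the codebook of a prior.* For a prior $\pi$ on $\Theta_0$, define the $\kappa$-Lipschitz function
$$G(c)=-\log\sum_u\pi(u)e^{-\kappa|c-u|}.$$
By (2),
$$\sum_{v\in\mathcal V}e^{-G(v)}\le e^{CB}.\tag{4}$$
A *candidate* is a pair $(m,p)$, consisting of a center and a penalty, of one of two types:

- For a distribution $\nu\ll\pi$, let $m$ be its mean, $V=\mathbb E_\nu|u-m|^2$, and $p=V/2+\mathrm{KL}(\nu\|\pi)$.
- For $v\in\mathcal V$, let $m=v$ and $p=G(v)+L$.

The *reduced penalty* of a candidate is $q=p-G(m)$. For the first type, the Gibbs variational inequality gives
$$G(m)\le\mathrm{KL}(\nu\|\pi)+\kappa\sqrt V\le p+\kappa^2/2.$$
Thus $q\ge-D/2$ for all candidates. Define
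$$\mathcal K_\pi=\bigcup_{(m,p):\ q\le L}\mathcal B\left(m,\frac{L-q}{\sqrt n}\right).$$
This set is compact and contains $\mathcal V$, and all the radii lie in $[0,\rho]$.

Let $\imath=-\log\sum_u\pi(u)\Lambda(u)$, and let $\nu_X=e^{\imath}\Lambda\pi$ be the posterior given $X$. Denote its mean, variance, penalty and reduced penalty by $x,V_X,p_X,q_X$. The *score* of a candidate is
$$\Phi(m,p)=\langle Z,m-\theta\rangle-\tfrac12|m-\theta|^2-p.$$
For the first type, $\Phi=-\imath-\mathrm{KL}(\nu\|\nu_X)$. For the second type, $\Phi=\log\Lambda(v)-G(v)-L$. Put
$$T=e^{(q_X-L)/64}+\sum_{v\in\mathcal V}\Lambda(v)e^{\imath-G(v)-L}.$$
On the event $\{T\le1\}$, we have $q_X\le L$, and $(x,p_X)$ has the largest score among all candidates.

*Step 3: $T$ is small under the prior.* In this step $\theta\sim\pi$. Partition $\Theta_0$ into cells $A_v\subset\mathcal B(v,\tau)$, $v\in\mathcal V$. Suppose that $\theta\in A_v$, and let $m_v$ be the mean of $\pi$ conditioned on $A_v$. Jensen's inequality gives
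$$\imath\le-\log\pi(A_v)-\langle Z,m_v-\theta\rangle+2\tau^2.$$
As $|m_v-\theta|\le2\tau$, we get $\mathbb E[e^{\imath}\mid\theta]\le e^{4D}/\pi(A_v)$. Also $G(\theta)\ge G(v)-D$. By (4),
$$\mathbb Ee^{\imath-G(\theta)}\le e^{5D}\sum_ve^{-G(v)}\le e^{CB}.\tag{5}$$
Next, we have
$$\mathrm{KL}(\nu_X\|\pi)=\mathbb E[\imath\mid X],\qquad G(x)\ge\mathbb E[G(\theta)\mid X]-\kappa\sqrt{V_X},\qquad V_X\le\mathbb E\big[|\hat v-\theta|^2\mid X\big].$$
Together these imply
$$q_X\le\mathbb E\big[\imath-G(\theta)+|\hat v-\theta|^2\mid X\big]+D/2.$$
By Jensen's inequality, Cauchy–Schwarz, (3) and (5), $\mathbb Ee^{q_X/64}\le e^{CB}$.

The variable $\Lambda(v)e^{\imath}$ is the ratio of the $\mathcal N(v,I_n)$ density to the marginal density of $X$, so its mean is 1. Using (4) again, $\mathbb ET\le e^{CB-L/64}$. We fix $C_1$ so that
$$\mathbb ET\le e^{-4B}\le n^{-4}.\tag{6}$$

*Step 4: a pathwise comparison.* Fix $\theta\in\Theta_0$, and let $\hat\theta$ be a point of $\mathcal K_\pi$ nearest to $Y$. Since $\mathcal V\subset\mathcal K_\pi$, we always have
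$$|\hat\theta-\theta|\le2|Z|+\tau.\tag{7}$$
Let $\zeta=\big||Z|-\sqrt n\big|$, so that $\mathbb E\zeta^2\le2$. We claim that on $\{T\le1\}$,
$$|\hat\theta-\theta|^2\le(1+\varepsilon)^2|x-\theta|^2+C\left(\frac{\rho\zeta}\varepsilon+\frac{\rho^2}{\varepsilon^3}\right).\tag{8}$$

Let $\rho_X$ be the radius of the ball of $(x,p_X)$. If $|Y-x|\le\rho_X$, then $\hat\theta=Y$ is within $\rho$ of $x$, and (8) holds. Assume otherwise. The point $\hat\theta$ lies in the ball of some candidate $(\hat m,\hat p)$, with reduced penalty $\hat q$ and radius $\hat\rho$. Its optimality gives
$$|Y-\hat m|\le|Y-x|+\hat\rho-\rho_X.$$
Write $\Delta=|x-\theta|$ and $\hat\Delta=|\hat m-\theta|$. We have $\sqrt n(\hat\rho-\rho_X)=q_X-\hat q$, and $|Y-x|$ is within $\Delta+\zeta$ of $\sigma\sqrt n$. Squaring, and then using the Lipschitz property of $G$,
$$\begin{aligned}\tfrac12|Y-\hat m|^2-\tfrac12|Y-x|^2&\le\sigma(q_X-\hat q)+\rho(\Delta+\zeta)+\rho^2/2\\&\le\sigma(p_X-\hat p)+2\rho(\Delta+\hat\Delta)+\rho\zeta+\rho^2.\end{aligned}$$
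Every candidate satisfies the identity
$$\tfrac12|Y-m|^2+\sigma p=\tfrac12\sigma^2|Z|^2-\sigma\Phi(m,p)+\tfrac12(1-\sigma)|m-\theta|^2.$$
Since $\Phi(\hat m,\hat p)\le\Phi(x,p_X)$, it follows that
$$\tfrac12(1-\sigma)(\hat\Delta^2-\Delta^2)\le2\rho(\Delta+\hat\Delta)+\rho\zeta+\rho^2.$$
With $b=4\rho/\varepsilon$, this gives $(\hat\Delta-b)^2\le(\Delta+b)^2+b(\zeta+\rho)$. Therefore
$$|\hat\theta-\theta|\le\hat\Delta+\rho\le\sqrt{(\Delta+b)^2+b(\zeta+\rho)}+2b.$$
Two applications of $(u+w)^2\le(1+\varepsilon)u^2+(1+1/\varepsilon)w^2$ prove (8).

*Step 5: choosing the prior.* For fixed $\theta\in\Theta_0$, let
$$U(\pi,\theta)=\mathbb E\left[(1+\varepsilon)^2|x-\theta|^2+(2|Z|+\tau)^2\min(T,1)\right].$$
By (7) and (8), the risk of $\hat\theta$ at $\theta$ is at most $U(\pi,\theta)+C(\beta/\varepsilon+\beta^2/\varepsilon^3)$.

For fixed $Z$, the quantities $x$, $V_X$, $\imath$, $G$ and $\mathrm{KL}(\nu_X\|\pi)=\imath+\mathbb E_{\nu_X}\log\Lambda$ are continuous in $\pi$ on the closed simplex. By dominated convergence, so is $U$. The Bayes optimality of $x$, Cauchy–Schwarz and (6) give
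$$\sum_\theta\pi(\theta)U(\pi,\theta)\le(1+\varepsilon)^2\sum_\theta\pi(\theta)R_1(\tilde\theta,\theta)+C/n.$$
Lemma II.3 supplies a prior with $U(\pi,\theta)\le(1+\varepsilon)^2R_1(\tilde\theta,\theta)+C/n$ for every $\theta\in\Theta_0$. Thus the projection onto $\mathcal K_\pi$ satisfies (1) on $\Theta_0$.

Finally, almost every $y$ has a unique nearest point in $\mathcal K_\pi$. The quantized MLEs of increasingly fine finite nets of $\mathcal K_\pi$ therefore converge almost everywhere to this projection. By bounded convergence, a sufficiently fine net satisfies (1) on $\Theta_0$. □

### A. Results for star-shaped $\Theta$

Suppose that $\Theta$ is star-shaped, without loss of generality about the origin. This covers convex sets, as well as cones, such as sparse vectors or low-rank tensors, intersected with a ball. Since $\Theta/a\subset\Theta$, we have
$$R^*_{a\sigma}\le a^2R^*_\sigma\qquad\forall a\ge1.\tag{9}$$
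The shell dimension is then controlled by the minimax risk, through the Fano argument of [4], [5].

**Lemma II.5.** *If $\Theta$ is star-shaped and $R\ge\max(\sigma^2,R^*_\sigma)$, then its shell dimension is at most $256R/\sigma^2$.*

*Proof.* Take $\sigma=1$ and $\delta\ge8\sqrt R$. Consider $M$ points of $\Theta$ in a ball of radius $\delta$, with pairwise distances above $\delta/2$. At noise level $a=\delta/(8\sqrt R)$, the minimax risk is at most $\delta^2/64$ by (9). By Markov's inequality, the points can be decoded with average error probability at most $1/4$. Fano's inequality gives
$$\tfrac34\log M\le\frac{\delta^2}{2a^2}+\log2,$$
so $\log M\le44R$. Hence the part of $\Theta$ in any ball of radius $\delta$ is covered by at most $e^{44R}$ balls of radius $\delta/2$.

Let $\mathcal V\subset\Theta$ be maximal with pairwise distances above $\tau=16\sqrt R$. A radius $\delta\ge\tau$ is reduced to at most $\tau/2$ by at most $2\log_2(2\delta/\tau)$ halvings. Each resulting ball contains at most one point of $\mathcal V$. Thus $|\mathcal V\cap\mathcal B(\theta,\delta)|\le(2\delta/\tau)^{127R}$. □

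**Theorem II.6.** *Let $\Theta$ be star-shaped, let $\max(\sigma^2,R^*_\sigma)\le R\le n\sigma^2$, and put $\alpha=R/(n\sigma^2)$. There is a finite codebook with*
$$\sup_{\theta\in\Theta}R_\sigma(\hat\theta_{\mathcal C},\theta)\le R\left(1+C\alpha^{1/4}\log^{1/2}(e/\alpha)\right).$$
*In particular, along any sequence of problems with $\sigma^2\le R^*_\sigma=o(n\sigma^2)$, the quantized MLE attains $(1+o(1))R^*_\sigma$.*

*Proof.* A fine net of the convex hull of $\Theta$ has risk at most $2n\sigma^2$. This settles the case where $\alpha$ exceeds a small universal constant. Otherwise, set $D=256\alpha n\le n$ and $\varepsilon=\alpha^{1/4}\log^{1/2}(e/\alpha)\le1$. Then $\sigma^2\beta^2\le C\varepsilon^4R$. Since $\sigma^2\le R$, the additive term in (1) is at most $C\varepsilon R$. Apply Theorem II.4 to an estimator that is nearly minimax at noise level $(1+\varepsilon)\sigma$, and use (9). □

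### B. Results for codebooks inside $\Theta$

We now impose $\mathcal C\subset\Theta$. In symmetric models, it suffices to thin $\Theta$ at random, to a rate just above the mutual information. Random codebooks are used to simulate posterior sampling in the likelihood encoder [14] and in [15], where the selection is randomized or weighted. Here the selection is plain maximum likelihood, and one codebook serves every $\theta$.

We use two standard facts. The Gaussian Poincaré inequality states that $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$; it was applied to information densities in [16]. The I-MMSE relation [17] states that the derivative of $t\mapsto I(\theta;\sqrt t\,\theta+Z)$ is half the Bayes risk. See [18] for its use in comparing the MLE with Bayes estimators after integration over noise levels.

**Theorem II.7.** *Let $\Theta$ be an orbit of a compact group of orthogonal matrices, with radius $r_0$. For every $\varepsilon\in(0,1]$ there is a finite $\mathcal C\subset\Theta$ with*
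$$\sup_{\theta\in\Theta}R_\sigma(\hat\theta_{\mathcal C},\theta)\le2(1+\varepsilon)R^*_{(1+\varepsilon)\sigma}+C\sigma^2\left(\frac1{\varepsilon^3}+\frac{\log\big(2n\log(e+r_0/\sigma)\big)}\varepsilon\right).$$

*Proof.* Take $\sigma=1$, $s=1/(1+\varepsilon)$ and $M=R^*_{1+\varepsilon}$. Risks of $\Theta$-valued estimators are $C(r_0+r_0^2)$-Lipschitz on $\Theta$. Up to an additive 1, it therefore suffices to treat a net $\Theta_0$ of size at most $(C(1+r_0))^{3n}$. Put $k=5+\log|\Theta_0|$.

Let $\pi$ be the invariant distribution on $\Theta$. For $t\in\{s,1\}$, define
$$\Lambda_t(u)=e^{t\langle Z,u-\theta\rangle-t^2|u-\theta|^2/2},\qquad\imath_t=-\log\int\Lambda_t\,d\pi,\qquad I_t=\mathbb E\imath_t.$$
By symmetry, the law of $\imath_t$ and the risk of the posterior mean do not depend on $\theta$. The gradient of $\imath_t$ is $-t$ times the error of the posterior mean given $\theta+Z/t$. The two facts above give
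$$\operatorname{Var}\imath_t\le M,\qquad0\le I_1-I_s\le(1-s^2)M/2.$$
Draw $N=\lceil16ke^{I_1+4\sqrt M}\rceil$ independent codewords from $\pi$, and fix $\theta\in\Theta_0$.

*Covering.* Let $d(y)$ be the smallest radius for which $\pi(\mathcal B(y,d(y)))\ge k/N$. The corresponding open ball has mass at most $k/N$. By symmetry, we may compute the next probability with $\theta\sim\pi$. The posterior density with respect to $\pi$ is $e^{\imath_1}$, so
$$\Pr\big(|Y-\theta|<d(Y)\big)\le\Pr(\imath_1>I_1+4\sqrt M)+e^{I_1+4\sqrt M}\frac kN\le\frac18.$$
For each $y$, the codebook misses $\mathcal B(y,d(y))$ with probability at most $e^{-k}$. Let $f=\max_c\log\Lambda_1(c)$. By Markov's inequality, except with probability $4e^{-k}$ over the codebook,
$$\Pr\nolimits_Z(f\ge0)\ge5/8.\tag{10}$$

*Packing.* Let $F(c)=\mathbb E_Z[\Lambda_s(c)\min(1,e^{\imath_s}/N)]$. Then $0\le F\le1$ and $\int F\,d\pi\le1/N$, so $\mathbb E\exp\sum_cF(c)\le e^2$. Except with probability $e^{2-k}$, we have $\sum_cF(c)\le k$. In that case Jensen's inequality gives
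$$\mathbb E_Z\log\sum_c\Lambda_s(c)\le\log k+\mathbb E(\log N-\imath_s)_+\le\log k+\log N-I_s+\sqrt M.\tag{11}$$

Since $|\Theta_0|(4+e^2)e^{-k}<1$, some codebook satisfies (10) and (11) on all of $\Theta_0$. Let $r$ be its risk at $\theta$. As $\nabla f=\hat\theta_{\mathcal C}-\theta$, we have $\operatorname{Var}f\le r$, and (10) implies $\mathbb Ef\ge-\sqrt r$. Now take expectations in the identity
$$\tfrac12s(1-s)|\hat\theta_{\mathcal C}-\theta|^2=\log\Lambda_s(\hat\theta_{\mathcal C})-sf.$$
Using (11), we obtain
$$r\le(2+\varepsilon)M+\frac C\varepsilon\big(\sqrt M+\sqrt r+\log k\big).$$
The two square-root terms sum to at most $\varepsilon(M+r)/10+C\varepsilon^{-3}$. Rearranging proves the claim. □

The factor 2 is optimal. On the sphere of radius $n^{1/4}$, the zero estimator has risk $\sqrt n$. Under the uniform prior and $\sigma=1$, we have $I(\theta;Y)\le\sqrt n/2$, and $\langle c,\theta\rangle$ is 1-sub-Gaussian for each $c\in\Theta$. The Gibbs inequality then gives $\mathbb E\langle\hat\theta,\theta\rangle\le n^{1/4}$ for every $\Theta$-valued estimator. Its worst-case risk is thus at least $(2-o(1))\sqrt n$.

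Without symmetry, the restriction $\mathcal C\subset\Theta$ can cost signal-to-noise ratio. The worst-case cost is a factor of 2 in $\sigma$, that is, 6 dB.

**Theorem II.8.** *For every $\Theta$ and $\varepsilon\in(0,1]$ there is a finite $\mathcal C\subset\Theta$ with*
$$\sup_{\theta\in\Theta}R_\sigma(\hat\theta_{\mathcal C},\theta)\le C\varepsilon^{-2}\big(R^*_{(2+\varepsilon)\sigma}+\sigma^2\big).$$
*For $0<a<2$, no bound of the form $C_a(R^*_{a\sigma}+\sigma^2)$ holds for all $\Theta$.*

*Proof.* Rescale so that $(2+\varepsilon)\sigma=1$, and assume that $\Theta$ is not a singleton. Let $\mathcal C\subset\Theta$ be maximal with pairwise distances above $\delta=\sqrt{40R^*_1}$. Under any prior on $\mathcal C$, optimal decoding at unit noise errs with probability at most $1/10$. A posterior sample then errs with probability at most $1/5$.

By Lemma II.3, there is a prior $\pi$ for which the latter bound holds at every $v\in\mathcal C$. This prior has full support. For each $v$, with probability at least $3/5$, the posterior given $v+Z$ puts mass at least $1/2$ on $v$. On that event,
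$$\langle Z,w-v\rangle\le\tfrac12|w-v|^2+\log\frac{\pi(v)}{\pi(w)}\qquad\forall w\in\mathcal C.$$
Since $3/5>1/2$, the right side is nonnegative for every ordered pair. Exchanging $v$ and $w$ shows that it is at most $|w-v|^2$. Consequently, the $(1/t)$-Lipschitz function
$$\xi_t=\max_{w\in\mathcal C:\ |w-v|\ge t}\frac{\langle Z,w-v\rangle}{|w-v|^2}$$
has median at most 1.

Given $\theta$, choose $v\in\mathcal C$ within $\delta$ of it. If $|\hat\theta_{\mathcal C}-v|\ge t$, then $1/2\le\sigma\xi_t+\delta/t$. For $t\ge12\delta/\varepsilon$ this forces $\xi_t\ge1+\varepsilon/4$. By Gaussian concentration about the median, its probability is at most $e^{-\varepsilon^2t^2/32}$. Integrating over $t$ proves the upper bound.

For the converse, take $\sigma=1$ and $\Theta=\{0,he_1,\ldots,he_n\}$, where $h=b\sqrt{2\log n}$ and $a<b<2$. At noise level $a$, thresholding at $\frac{a+b}2\sqrt{2\log n}$ identifies $\theta$ with polynomially small error probability. Hence $R^*_a\to0$. A codebook that omits a point of $\Theta$ has risk at least $h^2$ there. The full codebook errs at $\theta=0$ whenever $\max_jZ_j>h/2$, so its risk is at least $(1-o(1))h^2$. □

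## III. Gaussian Models

We first use the location model to show that the dimension conditions above are needed. We then give applications.

### A. Gaussian Location Model

In this subsection $\sigma=1$. To pass from bounded sets to Gaussian priors, we use
$$|\hat\theta_{\mathcal C}-\theta|\le2|Z|+|\theta|+\sqrt{R_1(\hat\theta_{\mathcal C},0)},\tag{12}$$
which follows by comparison with the shortest codeword.

**Proposition III.1.** *If a quantized MLE in $\mathbb R^n$ has Bayes risk at most $0.6k$ under the standard Gaussian prior on a $k$-dimensional subspace, then its risk at the origin is at least $k^2/(16n)$.*

*Proof.* Split $Z=(Z_1,Z_2)$ along the subspace and its complement. Under the prior, $Y$ is distributed as $(\sqrt2Z_1,Z_2)$, and the corresponding posterior mean is $(Z_1/\sqrt2,0)$. Write
$$c=\hat\theta_{\mathcal C}(\sqrt2Z_1,Z_2)=(Z_1/\sqrt2+\eta_1,\ \eta_2).$$
The optimal Bayes risk is $k/2$, so $\mathbb E|\eta_1|^2+\mathbb E|\eta_2|^2\le0.1k$. Nearest-point maps are monotone, which gives $\mathbb E\langle Z_2,\eta_2\rangle\ge0$. Hence
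$$\mathbb E\big[2\langle Z,c\rangle-|c|^2\big]\ge k-\mathbb E\big|(1-2^{-1/2})Z_1-\eta_1\big|^2-\mathbb E|\eta_2|^2\ge k/2.$$
The left side can only increase when $c$ is replaced by $\hat\theta_{\mathcal C}(Z)$. It is then at most $2\sqrt{nR_1(\hat\theta_{\mathcal C},0)}$. □

Let $\Theta$ be the ball of radius $n$ in this subspace, with $100\le k\le n/2$ and $n$ large. A volume count shows that its shell dimension is at most $2k$. At noise level $a$, the James–Stein estimator has risk at most $2a^2+ka^2|\theta|^2/(ka^2+|\theta|^2)$ [19].

Suppose that (1) held for this estimator, with $\varepsilon=0.01$ and an additive term $A\le k/20$. By Jensen's inequality and (12), the Bayes risk would be at most $0.6k$. Proposition III.1 would then force $A\ge k^2/(16n)-3$. Thus, for fixed small $\varepsilon$ and $D\gg\sqrt n$, the additive term in (1) is optimal up to the factor $\log^2(en/D)$.

Exact minimaxity itself can fail when $R^*_\sigma$ is proportional to $n\sigma^2$.

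**Proposition III.2.** *Let $\Theta=\mathcal B(0,\sqrt{Pn})$ with $P>0$ fixed. Uniformly over codebooks,*
$$\frac1n\sup_{\theta\in\Theta}R_1(\hat\theta_{\mathcal C},\theta)\ge1-\frac{4e^{-P/2}}{1+P}-o(1).$$

*Proof.* Let $w(b)=\frac1n\mathbb E\operatorname{dist}^2(bZ,\mathcal C)$. Then
$$w'(b)=\tfrac2n\mathbb E\langle Z,bZ-\hat\theta_{\mathcal C}(bZ)\rangle\le2\sqrt{w(b)}.$$
Under the prior $\mathcal N(0,(b^2-1)I_n)$, the conditional mean of the noise is $Y/b^2$. The Bayes risk of $\hat\theta_{\mathcal C}$ therefore equals $n(1+w-w'/b)$.

Suppose that this is at most $n(1-\gamma)$ for all $b\in[1,b_1]$, with $\gamma>0$. Then
$$b(w+\gamma)\le w'\le2\sqrt{w+\gamma}.$$
Integrating the first inequality gives $w(b_1)+\gamma\ge\gamma e^{(b_1^2-1)/2}$. Comparing the outer terms gives $w(b_1)+\gamma\le4/b_1^2$. Hence $\gamma\le4e^{-(b_1^2-1)/2}/b_1^2$.

We may assume that the risk at the origin is at most $n$. For fixed $b_1^2<1+P$, (12) shows that the prior mass outside $\Theta$ contributes $o(n)$ to these Bayes risks. Let $n\to\infty$ and then $b_1^2\uparrow1+P$. □

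Linear shrinkage has risk at most $nP/(1+P)$ on this ball, which is strictly smaller for $P\ge3$. So the condition $\alpha\to0$ in Theorem II.6 cannot be dropped. Adding pure-noise coordinates makes $\alpha\to0$ but does not affect codebooks inside $\Theta$. Codewords outside $\Theta$ are therefore necessary, even for convex sets.

### B. Smooth and Sparse Signals

For the ellipsoid $\{\theta\in\mathbb R^n:\sum_jj^{2a}\theta_j^2\le1\}$ with $a>0$ and $\sigma^2=1/n$, the ratio $R^*_\sigma/\sigma^2$ is of order $n^{1/(2a+1)}$. By Theorem II.6, least squares over a finite set attains Pinsker's constant [8]. The theorem applies equally to classes whose exact minimax constant is unknown.

For an example of adaptation, let $\Theta$ be the vectors in a centered ball with at most $\sqrt n/\log^2n$ nonzero entries. Soft thresholding has risk at most $(2\log n+1)(\sigma^2+\sum_j\min(\theta_j^2,\sigma^2))$ [20]. Lemma II.5 then gives $\beta=O(1)$. By Theorem II.4 with $\varepsilon=(\log n)^{-1/4}$, one codebook satisfies
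$$R_\sigma(\hat\theta_{\mathcal C},\theta)\le(2+o(1))\log n\,\Big(\sigma^2+\sum_j\min(\theta_j^2,\sigma^2)\Big)\qquad\forall\theta\in\Theta.$$

### C. Spiked Wigner Model

Let $Y=\lambda uu^T+W/\sqrt d$, where $W$ is a symmetric Gaussian matrix with independent entries of variance 1 above the diagonal and 2 on it. Let $u$ range over an orbit of unit vectors, such as the sphere, the normalized hypercube, or the normalized $k$-sparse sign vectors. In the Frobenius norm this is an isotropic model with $\sigma^2=2/d$.

Let $M_d(\lambda)\le1$ be the minimax risk for $uu^T$. For fixed $\lambda$ and $\varepsilon$, Theorem II.7 gives a finite subset of the orbit whose MLE satisfies
$$\inf_u\mathbb E\langle\hat u,u\rangle^2\ge1-(1+\varepsilon)M_d\big(\lambda/(1+\varepsilon)\big)-O(\log d/d).$$
Suppose that $\limsup_dM_d(\lambda')<1$ for some $\lambda'<\lambda$. For small $\varepsilon$, the right side then stays positive. The quantized MLE thus achieves nontrivial recovery throughout the region above the information-theoretic threshold. The analysis in [3] required $\lambda$ to exceed a large constant.

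### D. Multi-Reference Alignment

Here we observe $m$ noisy copies of a bounded signal in $\mathbb R^d$, each with an unknown cyclic shift. Following [3], stack the copies into $\mathbb R^{md}$. The possible means form a star-shaped subset of a union of $d^m$ subspaces of dimension $d$.

On a union of $N$ subspaces of dimension $d$, exponential weighting has risk at most $\sigma^2(d+4\log N)$ [21]. As $m,d\to\infty$, Theorem II.6 transfers this bound to a quantized MLE. A uniformly chosen block of its output estimates the signal, up to a shift, with risk at most
$$(1+o(1))\,\sigma^2\left(\frac dm+4\log d\right).$$
For $m=o(d/\log d)$, this is $(1+o(1))\sigma^2d/m$. It matches the location model with constant 1, in place of the constant $32\log2$ in [3].
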